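# How far the averaging bound fails in association schemes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Y$ be an independent set in a vertex-transitive graph on $m$ vertices, and let $Z$ be a set of vertices containing no independent set of size $r+1$. Then $|Y||Z|\le rm$. For $r=1$, Delsarte proved the same for every union of classes of a symmetric association scheme. We ask what remains true in schemes when $r\ge2$, and find that the inequality fails by a power of $m$.

For $r=2$ we construct infinitely many 4-class schemes with $|Y||Z|=\frac12m^{6/5}$, and strongly regular graphs with $|Y||Z|$ of order $m^{11/10}$. The general upper bound in this case is $O(m^{4/3})$. As $r$ grows, the optimal exponent tends to the trivial value 2. Indeed, for each $\varepsilon>0$ there are arbitrarily large pairs of schemes with equal intersection numbers such that Delsarte's linear programming bound is at least $m^{1-\varepsilon}$ and is attained in the first, while in the second the independence number is bounded in terms of $\varepsilon$. We do not determine the exact exponent for any fixed $r\ge2$.

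KEY WORDS & PHRASES: *association scheme, linear programming bound, code-anticode bound, strongly regular graph, fractional chromatic number.*

## 1. INTRODUCTION

This note concerns an inequality that is immediate for vertex-transitive graphs, and what is left of it when symmetry is weakened to the regularity of an association scheme. Delsarte and Schrijver showed that two of its close relatives survive this weakening unchanged. The inequality itself turns out to break down in the first case beyond Delsarte's.

We start with the background.

*The bounds of Delsarte, Lovász and Schrijver* ([10], [17], [19]). A *symmetric association scheme* with $n$ classes on a set $X$ of $m$ points is given by nonzero symmetric 0,1-matrices $D_0=I,D_1,\dots,D_n$ that sum to the all-one matrix $J$ and whose linear span is closed under multiplication. The structure constants of this algebra are the *intersection numbers*. We say *scheme* for short. A graph is *strongly regular* if it is a class of a 2-class scheme.

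For $0\in M\subset\{0,\dots,n\}$, let $G$ be the graph with adjacency matrix $\sum_{i\notin M}D_i$. Its independent sets are called *$M$-cliques*. For $Z\subset X$ we write $\alpha(Z)$ for the independence number of the induced subgraph $G[Z]$.

For an arbitrary graph $H$, put

$$\theta'(H)=\max\Big\{\sum_{x,y}b_{xy}\ \Big|\ B=(b_{xy})\text{ nonnegative and positive semi-definite},\ \operatorname{Tr}B=1,\ b_{xy}=0\text{ on edges}\Big\}.\tag{1}$$

Omitting nonnegativity gives Lovász's $\theta(H)$, and $\alpha(H)\le\theta'(H)\le\theta(H)$. Schrijver [19] proved that, for $G$ as above, $\theta'(G)$ is Delsarte's linear programming bound for $M$-cliques. In particular it depends only on $M$ and the intersection numbers. He also proved

$$\theta(G)\,\theta(\overline G)=m.\tag{2}$$

Lovász had obtained (2) for vertex-transitive graphs, and Schrijver observed that this does not cover all schemes. A further extension is in [9]. From (2) one recovers Delsarte's code-anticode bound: for every $M$-clique $Y$,

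$$|Y||Z|\le m\qquad\text{if }\alpha(Z)=1.\tag{3}$$

If equality holds in (3), then (2) gives $|Y|=\theta'(G)=\theta(G)$.

*The averaging bound.* Suppose that $G$ is vertex-transitive. A random automorphic image of $Y$ meets $Z$ in $|Y||Z|/m$ points on average, and never in more than $\alpha(Z)$ points. Hence, for every $Z$,

$$|Y||Z|\le\alpha(Z)\,m.\tag{4}$$

This is the Bassalygo–Elias argument of coding theory. It is also the no-homomorphism lemma of [2] and the local inequality of [1]. Its weighted form says that $\alpha(G)\chi_f(G)=m$, where $\chi_f$ is the fractional chromatic number.

In view of (2) and (3), one may ask whether (4) holds in all schemes, at least with $\alpha(Z)$ replaced by some function of $\alpha(Z)$. To make the question quantitative, let $\eta(r)$ be the infimum of the numbers $\eta$ for which there is a constant $c$ with

$$|Y||Z|\le c\,m^{1+\eta}\tag{5}$$

for all schemes, all $M$, all $M$-cliques $Y$ and all $Z$ with $\alpha(Z)\le r$. The function $\eta$ is nondecreasing, $\eta(1)=0$, and trivially $\eta(r)\le1$. A positive answer would give $\eta(r)=0$ for all $r$.

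*Schemes with equal intersection numbers.* Take two schemes with equal intersection numbers, on disjoint sets. Unite corresponding classes, and add one class, outside $M$, consisting of all mixed pairs. The result is a scheme, which we call their *sum*. If the first scheme has larger $M$-cliques than the second, then the sum violates (4), with $Z$ the second point set.

Such pairs are classical (cf. [7]). The non-orthogonality graph of a symplectic form on $\mathbb F_2^{2h}$ has clique number $2h+1$. It has the parameters of the block graph of a Steiner system $S(2,2^{h-1},2^{h-1}(2^h-1))$, which has cliques of size $2^h+1$. This discrepancy, of order $\sqrt m/\log m$, is the largest we know of in the literature. Here $\alpha(Z)$ is unbounded, so the example says nothing about $\eta(r)$. Moreover the case $r=2$ cannot be reached in this way, because the intersection numbers count triangles.

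Improvements of Delsarte's bound that use only the parameters are given in [13] and [14]. For graphs that need not lie in a scheme, but are indistinguishable by the Weisfeiler–Leman algorithm, gaps for various optimization problems are proved in [5] and [18]. Linz [16] showed that $\theta(G)/\alpha(G)$ can reach $m^{1-\varepsilon}$ in Johnson schemes. Those graphs are vertex-transitive, so they satisfy (4).

We shall prove the following, with logarithms to base 2:

$$\tfrac15\le\eta(2)\le\tfrac13,\tag{6}$$

$$\eta(r)\ge\tfrac12-\tfrac1{2r}\qquad(r\text{ odd}),\tag{7}$$

$$1-O\Big(\frac{\log\log r}{\log r}\Big)\le\eta(r)\le1-\frac2{r+1}\qquad(r\to\infty).\tag{8}$$

The upper bounds follow quickly from known results, and the lower bounds are our contribution. The examples for (6) and (7) are explicit. Those for (7) are strongly regular, and strongly regular graphs also give the exponent $\frac1{10}$ for $r=2$.

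The examples for (8) are random and have an unbounded number of classes. They show in addition that no function of $M$ and the intersection numbers approximates $\alpha(G)$ within a factor $m^{1-\varepsilon}$ for all schemes. They also show that $\alpha(G)\chi_f(G)$ can be $m^{2-o(1)}$, although $\theta(G)\theta(\overline G)$ always equals $m$.

## 2. THE FAILURE OF THE AVERAGING BOUND

We first record the form of (4) that does hold. It restates Delsarte's inequalities, by the argument of [19, Theorem 3]. We use the theorem of Alon and Kahale [4] that, for each $r$, there is a constant $c_r$ such that $\theta(H)\le c_rN^{1-2/(r+1)}$ for every graph $H$ on $N$ vertices with $\alpha(H)\le r$.

**THEOREM 1.** *In any scheme, an $M$-clique $Y$ and a nonempty set $Z$ satisfy $|Y||Z|\le\theta'(G[Z])\,m$. Hence $\eta(r)\le1-2/(r+1)$.*

PROOF. We may assume $Y\ne\emptyset$. Let $y$ be its characteristic vector, and let $B$ be $m/|Y|$ times the orthogonal projection of $yy^T$ onto the span of the $D_i$. This span has two orthogonal bases: the $D_i$, with row sums $v_i$, and the primitive idempotents $E_0=J/m,E_1,\dots,E_n$. So

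$$B=\sum_i\frac{y^TD_iy}{|Y|v_i}D_i=\frac m{|Y|}\sum_u\frac{y^TE_uy}{\operatorname{Tr}E_u}E_u.\tag{9}$$

By the first expression, $B$ is nonnegative, has ones on the diagonal, and vanishes on the edges of $G$. By the second, $B-(|Y|/m)J$ is positive semi-definite. Therefore the principal submatrix of $B/|Z|$ on $Z$ is feasible in (1), and its entries sum to at least $|Y||Z|/m$. □

The explicit examples use the construction of Wallis [21] and Fon-Der-Flaass [12], in the following linear form. Let $S$ be a set of $g\ge3$ indices, and let $C$ be a vector space over $\mathbb F_q$ with $k$ elements. Fix $h\ge1$ and put $w=q^h$. For distinct $i,j\in S$ let $\varphi_{ij}:C\to\mathbb F_q^h$ be a surjective linear map, and let $W_{ij}\subset C^*$ be the span of its $h$ components. Assume that

$$W_{ij}\cap W_{il}=\{0\}\qquad\text{for distinct }i,j,l.\tag{10}$$

Equivalently, each pair $(\varphi_{ij},\varphi_{il})$ is surjective. Define a graph $\Gamma$ on $X=S\times C$ by

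$$(i,x)\sim(j,y)\iff i\ne j\ \text{ and }\ \varphi_{ij}(x)=\varphi_{ji}(y).\tag{11}$$

A *spread* of $C^*$ is a family of subspaces of equal dimension that partitions the nonzero vectors. For completeness we prove the regularity properties that we need.

**THEOREM 2.**

(i) *If $k=w^2$ and $g\le w+1$, then $\Gamma$ is a class of a 4-class scheme.*

(ii) *If, for every $i$, the $W_{ij}$ form a spread of $C^*$, then $\Gamma$ is strongly regular.*

*In both cases, let $M$ consist of $0$ and the class $\Gamma$. Then $Y=S\times\{0\}$ is an $M$-clique attaining the linear programming bound.*

PROOF. Let $D$ be the adjacency matrix of $\Gamma$, with $k\times k$ blocks $D_{ij}$. Let $P_{ij}$ be the $k\times k$ 0,1-matrix of the relation $\varphi_{ij}(x)=\varphi_{ij}(y)$. Put $\kappa=k/w$. For distinct $i,j,l$, surjectivity and (10) give

$$D_{ij}D_{ji}=P_{ij}^2=\kappa P_{ij},\qquad P_{ij}D_{ij}=\kappa D_{ij},\qquad D_{il}D_{lj}=P_{il}D_{ij}=P_{il}P_{ij}=\frac k{w^2}J.$$

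Let $N$ and $F$ be the block diagonal matrices whose $i$-th blocks are $\sum_{j\ne i}P_{ij}$ and $J$, respectively. With $\nu=(g-2)k/w^2$ we obtain

$$\begin{aligned}D^2&=\kappa N+\nu(J-F),&ND&=\kappa D+\nu(J-F),&N^2&=\kappa N+(g-1)\nu F,\\ DF&=\kappa(J-F),&NF&=(g-1)\kappa F,&F^2&=kF.\end{aligned}\tag{12}$$

The matrices $D,N,F$ are symmetric and have constant row sums. So the span of $I,D,N,F,J$ is closed under multiplication.

In case (i) each pair $(\varphi_{ij},\varphi_{il})$ is bijective. Hence $N'=N-(g-1)I$ is a 0,1-matrix, with row sums $(g-1)(w-1)<k-1$. The four classes are $D$, $J-F-D$, $N'$ and $F-I-N'$.

In case (ii) we have $(g-1)(w-1)=k-1$. Fix $i$ and $x\ne0$, and let $\mu$ be the number of $j$ with $\varphi_{ij}(x)=0$. Counting the nonzero functionals that vanish at $x$ gives

$$k/q-1=\mu(w-1)+(g-1-\mu)(w/q-1),$$

whence $\mu=(g-2)/w$. Thus $N=(g-1-\mu)I+\mu F$ and $\kappa\mu=\nu$. Now (12) gives $D^2=\kappa(g-1-\mu)I+\nu J$, so $\Gamma$ is strongly regular.

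Finally, $Y$ is a clique of $\Gamma$ by linearity, and the set $\{i\}\times C$ contains no edge of $\Gamma$. These two sets give equality in (3). □

With this choice of $M$, the number $\alpha(Z)$ is the clique number of $\Gamma[Z]$. For $r=2$ we therefore need a large triangle-free induced subgraph. We shall choose the $\varphi_{ij}$ so that one coordinate sums to zero around every triangle. A trace condition, as in Kopparty's triangle-free Cayley graphs [15], then selects half of the vertices.

**THEOREM 3.** *Let $q\ge4$ be a power of $2$.*

(i) *There is a 4-class scheme on $m=q^5$ points, one class of which has a clique $Y$ of size $q$ and induces a triangle-free graph on a set $Z$ of size $m/2$.*

(ii) *There is a strongly regular graph on $m=q^6(q^4+q^2+2)$ vertices, with a clique $Y$ and a triangle-free induced subgraph on a set $Z$, such that $|Y||Z|=qm/2$.*

*In particular, $\eta(2)\ge\frac15$.*

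PROOF. (i) Take $S=\mathbb F_q$, ordered arbitrarily, and $C=\mathbb F_q^4$. For $x=(a,b,c,d)\in C$ write $d(x)=d$, and put

$$f_x(t)=a+ct^2,\qquad g_x(t)=b+dt+ct^4.$$

Let $t\ne t'$ and $\tau=t+t'$. Since the characteristic is 2, we have $f_x(t)+f_x(t')=c\tau^2$ and $g_x(t)+g_x(t')=d\tau+c\tau^4$. Hence

$$\tau\big(f_x(t)+f_x(t')\big)+\tau^{-1}\big(g_x(t)+g_x(t')\big)=d(x).\tag{13}$$

The values of $f_x$ and $g_x$ at $t$ and $t'$ thus determine $c$ and $d$, and then also $a$ and $b$.

For $i\ne j$, with $t=1/(i+j)$, define

$$u_{ij}(x)=t\,f_x(t),\qquad v_{ij}(x)=t^{-1}g_x(t).$$

Let $\varphi_{ij}=(u_{ij},v_{ij})$ if $i<j$, and $\varphi_{ij}=(v_{ij},u_{ij})$ if $i>j$. By the preceding remark, $(\varphi_{ij},\varphi_{il})$ is bijective for $j\ne l$. So Theorem 2(i) applies, with $w=q^2$, and it gives the scheme and the clique $Y$. For $i\ne j$, rule (11) reads

$$(i,x)\sim(j,y)\iff u_{ij}(x)=v_{ji}(y)\ \text{ and }\ v_{ij}(x)=u_{ji}(y).\tag{14}$$

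For distinct $i,j,l$ define the functional

$$\psi_{ij}^l=\frac{j+l}{i+l}\,u_{ij}+\frac{i+l}{j+l}\,v_{ij}.$$

Interchanging $i$ and $j$ interchanges the two coefficients. So, by (14),

$$\psi_{ij}^l(x)=\psi_{ji}^l(y)\qquad\text{whenever }(i,x)\sim(j,y).\tag{15}$$

Now apply (13) with $t=1/(i+j)$ and $t'=1/(i+l)$. Here $\tau/t=(j+l)/(i+l)$ and $\tau/t'=(j+l)/(i+j)$, so (13) becomes

$$\psi_{ij}^l(x)+\psi_{il}^j(x)=d(x).\tag{16}$$

Let $(i,x),(j,y),(l,z)$ be a triangle of $\Gamma$. Then $i,j,l$ are distinct. Add the instances of (16) at its three vertices. By (15) the six terms on the left cancel in pairs, leaving

$$d(x)+d(y)+d(z)=0.\tag{17}$$

Let $\operatorname{tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$, and put $Z=\{(i,x)\mid\operatorname{tr}d(x)=1\}$. This set contains half of the points, and by (17) it contains no triangle.

(ii) We enlarge $C^*$ so that the spaces $W_{ij}$ from (i) extend to spreads, using the classical device of reversing reguli. Choose $\omega\in\mathbb F_{q^2}\setminus\mathbb F_q$. Embed $C^*$ in $V=\mathbb F_{q^2}^3$ by the $\mathbb F_q$-linear map

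$$p_1a+p_2b+p_3c+p_4d\ \longmapsto\ (p_1+p_2\omega,\ p_3,\ p_4).$$

The functionals $x\mapsto f_x(t)$ and $x\mapsto g_x(t)$ have $(p_3,p_4)=(t^2,0)$ and $(t^4,t)$, respectively. These pairs are independent for $t\ne0$. So every nonzero vector of a space $W_{ij}$ has a nonzero second or third coordinate, and these two coordinates lie in $\mathbb F_q$. Consequently, if $v,v'$ are two such vectors and $\lambda v=\lambda'v'$ with $\lambda,\lambda'\in\mathbb F_{q^2}^*$, then $\lambda/\lambda'\in\mathbb F_q$.

Fix $i$. Let $j$ run through $S\setminus\{i\}$, and let $\lambda$ run through representatives of $\mathbb F_{q^2}^*/\mathbb F_q^*$. By the last observation and (10), the subspaces $\lambda W_{ij}$ meet pairwise in $\{0\}$. Their union is invariant under multiplication by $\mathbb F_{q^2}^*$. So the remaining nonzero vectors of $V$ are partitioned by one-dimensional $\mathbb F_{q^2}$-subspaces. Altogether we get a spread of $V$, consisting of $q^4+q^2+1$ two-dimensional $\mathbb F_q$-subspaces and containing every $W_{ij}$.

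Let $C'$ be the $\mathbb F_q$-dual of $V$, and let $\pi:C'\to C$ be the surjection dual to the embedding. Enlarge $S$ to a set $S'$ of $q^4+q^2+2$ indices, and define maps on $C'$ as follows.

- For $i,j\in S$, use $\varphi_{ij}\circ\pi$.
- For $i\in S$, assign the unused members of the above spread bijectively to the indices $j\in S'\setminus S$.
- For $i\in S'\setminus S$, assign the members of any spread of two-dimensional $\mathbb F_q$-subspaces of $V$ bijectively to the indices $j\ne i$.

In the last two cases, any basis of the assigned subspace gives the components of the map.

By Theorem 2(ii) the resulting graph on $S'\times C'$ is strongly regular and has a clique $Y$ of size $m/q^6$. The map $(i,x)\mapsto(i,\pi x)$ takes edges within $S\times C'$ to edges of the graph in (i). So the preimage of the triangle-free set in (i) is triangle-free, and it has $q^7/2$ points. □

For larger $r$, strongly regular graphs give better exponents. We place an orthogonality graph inside $\Gamma$. Such graphs are a standard source of clique-free pseudorandom graphs (see [6]).

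**THEOREM 4.** *Let $r=2t+1\ge3$, let $p$ be a prime not dividing $r+1$, and let $q$ be a power of $p$. There is a strongly regular graph on $m\le2q^r$ vertices, with a clique $Y$ and a set $Z$ containing no clique of size $r+1$, such that $|Y||Z|=q^tm/p$. In particular, (7) holds.*

PROOF. Note that $p$ is odd. Take $C=\mathbb F_q^{t+1}$ and $h=1$. Let $S_0$ be the set of vectors in $C$ with first coordinate 1, ordered arbitrarily. For distinct $i,j\in S_0$ put $\varphi_{ij}(x)=j\cdot x$ if $i<j$, and $\varphi_{ij}(x)=-j\cdot x$ if $i>j$. For fixed $i$, no two of these functionals are proportional.

Enlarge $S_0$ to a set $S$ of $(q^{t+1}-1)/(q-1)+1\le2q^t$ indices. Choose the remaining $\varphi_{ij}$ so that, for each $i$, the $W_{ij}$ are all the one-dimensional subspaces of $C^*$. Theorem 2(ii) gives a strongly regular graph with a clique $Y$ of size $m/q^{t+1}$.

Adjacent points of $S_0\times C$ are orthogonal for the symmetric bilinear form

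$$\langle(i,x),(j,y)\rangle=j\cdot x+i\cdot y$$

on $C\times C=\mathbb F_q^{r+1}$. Let $Z$ consist of the points $z\in S_0\times C$ for which $\langle z,z\rangle\ne0$ and $1/\langle z,z\rangle$ has trace 1 over $\mathbb F_p$. For each $i\in S_0$ the value $2i\cdot x$ is uniformly distributed as $x$ runs through $C$. Hence $|Z|=q^{2t+1}/p$.

Suppose that $z_1,\dots,z_{r+1}\in Z$ form a clique. Then they form an orthogonal basis. The vector $z_0=(0,(1,0,\dots,0))$ satisfies $\langle z_0,z_l\rangle=1$ for all $l\ge1$, so $z_0=\sum_{l\ge1}z_l/\langle z_l,z_l\rangle$. Therefore

$$0=\langle z_0,z_0\rangle=\sum_{l=1}^{r+1}\frac1{\langle z_l,z_l\rangle}.$$

Taking traces gives $r+1=0$ in $\mathbb F_p$, a contradiction. □

To get beyond the exponent $\frac12$ we use another construction. Its graph $G$ is the conflict graph [11] of a system of linear constraints. That the right-hand sides of such a system can be altered without changing local counts is the idea of Cai, Fürer and Immerman [8], used with random right-hand sides in [5]. What we add is to index the constraints by an additive code, which makes the result a symmetric scheme.

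Let $A=\mathbb F_2^b$, and let $K\ge2s\ge2$ be integers. For $\delta\in A^K$ let $N(\delta)\subset\{1,\dots,K\}$ be the set of positions where $\delta$ vanishes. Suppose that $U\subset A^K$ and $C\subset\mathbb F_2^K$ are $\mathbb F_2$-subspaces such that

$$|N(\delta)|<s\quad\text{for all }\delta\in U\setminus\{0\},\tag{18}$$

$$\text{the projection of }C\text{ onto any }2s\text{ positions is surjective.}\tag{19}$$

For an arbitrary function $\sigma:U\to\mathbb F_2^K$ put

$$X_\sigma=\{(u,x)\mid u\in U,\ x\in C+\sigma(u)\}.$$

The *type* of a pair of points $(u,x),(v,y)$ is $(\delta,\zeta)$, where $\delta=u+v$ and $\zeta$ is the restriction of $x+y$ to $N(\delta)$.

**THEOREM 5.** *Under (18) and (19), the types are the relations of a scheme on $X_\sigma$. The set of types and the intersection numbers do not depend on $\sigma$.*

PROOF. Types are symmetric, and the type $(0,0)$ is the identity relation. The types that occur are $(0,\zeta)$ with $\zeta\in C$ and, by (18) and (19), all $(\delta,\zeta)$ with $\delta\in U\setminus\{0\}$.

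Fix a pair $(u,x),(v,y)$ of type $(\delta,\zeta)$. We count the points $(u',z)$ having type $(\delta_1,\zeta_1)$ with the first point and type $(\delta_2,\zeta_2)$ with the second. There are none unless $\delta=\delta_1+\delta_2$. Assume this. Then $u'=u+\delta_1$.

If $\delta_1=0$, the only candidate is $(u,x+\zeta_1)$, which belongs to $X_\sigma$. It is counted exactly when $\zeta+\zeta_1=\zeta_2$ on $N(\delta)$. The case $\delta_2=0$ is symmetric.

If $\delta_1,\delta_2\ne0$, the conditions are $z=x+\zeta_1$ on $N(\delta_1)$ and $z=y+\zeta_2$ on $N(\delta_2)$. Since $N(\delta_1)\cap N(\delta_2)\subset N(\delta)$, they are compatible exactly when $\zeta=\zeta_1+\zeta_2$ on this intersection. In that case they prescribe fewer than $2s$ coordinates of $z$. By (19), the coset $C+\sigma(u')$ then contains exactly $|C|\,2^{-|N(\delta_1)\cup N(\delta_2)|}$ solutions.

In each case the count depends only on the three types. □

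We now compare $\sigma=0$ with a random $\sigma$. The count is the usual one for random constraint systems; compare Tulsiani's gaps for the Lasserre hierarchy [20].

**THEOREM 6.** *Let $b\ge16$ and $s\ge1$ be integers. There are two schemes with equal intersection numbers, each on $m$ points with $2^{bs/2}\le m\le2^{2bs}$, and a set $M$, with the following properties.*

(i) *The first scheme is partitioned into $k\le b^{4s}$ $M$-cliques of size $m/k$, and $m/k$ is the linear programming bound.*

(ii) *The second scheme has no $M$-clique with more than $2^{b+1}$ points.*

PROOF. Put $Q=2^b$ and $K=4bs$. Let $U$ be a maximal subspace satisfying (18). By maximality, every coset of $U$ in $A^K$ contains a word with at least $s$ zeros. There are at most $\binom KsQ^{K-s}\le(4eb)^sQ^{K-s}$ such words, and $4eb\le2^{b/2}$. Also, by (18), any $s$ coordinates determine a word of $U$. Hence

$$2^{bs/2}\le|U|\le2^{bs}.\tag{20}$$

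Let $C$ be the dual of a maximal binary linear code of length $K$ with minimum weight greater than $2s$. Then (19) holds. Every coset of that code contains a word of weight at most $2s$, so

$$k:=|C|\le\sum_{i\le2s}\binom Ki\le(2eb)^{2s}\le b^{4s}\le2^{bs}.\tag{21}$$

Thus $m=|U|k$ lies in the stated range. In particular $m\le2^{K/2}$.

Let $M$ consist of the types $(\delta,0)$, $\delta\in U$. The first scheme is $X_0=U\times C$. It is partitioned by the $M$-cliques $U\times\{x\}$. Since $\alpha(\{0\}\times C)=1$, we have equality in (3). This proves (i).

For (ii), choose the values $\sigma(u)$ independently and uniformly. Suppose that $X_\sigma$ contains an $M$-clique with $2Q+1$ points. For any two of its points $(u,x),(v,y)$, the equality $u_l=v_l$ implies $x_l=y_l$. So the points have distinct first components, and there is a function $\xi:\{1,\dots,K\}\times A\to\mathbb F_2$ such that

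$$\big(\xi(1,u_1),\dots,\xi(K,u_K)\big)\in C+\sigma(u)\tag{22}$$

for $2Q+1$ distinct words $u\in U$.

For fixed $\xi$, the events (22) for different $u$ are independent, and each has probability $k2^{-K}$. There are $2^{KQ}$ functions $\xi$. So the probability that such a clique exists is at most

$$2^{KQ}\big(|U|\,k\,2^{-K}\big)^{2Q+1}\le2^{KQ-K(2Q+1)/2}=2^{-K/2}<1.$$

Hence some $X_\sigma$ satisfies (ii). By Theorem 5 it has the same intersection numbers as $X_0$. □

In Theorem 6 we have $k\le m^{8(\log b)/b}$. Fix $b$ and let $s$ grow. Any upper bound for $M$-cliques that depends only on $M$ and the intersection numbers must be at least $m^{1-8(\log b)/b}$ for both schemes. In the second scheme the true value stays bounded.

**THEOREM 7.** *If $b\ge16$ is an integer and $r\ge2^{b+1}$, then $\eta(r)\ge1-8(\log b)/b$. Moreover, for infinitely many $m$ there is a union $G$ of classes of a scheme on $m$ points with*

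$$\alpha(G)\,\chi_f(G)\ge m^2\,2^{-O(\sqrt{\log m\,\log\log m})}.$$

PROOF. Form the sum of the two schemes of Theorem 6. In the notation of that theorem it has $2m$ points. Let $Y$ be one of the cliques in (i), and let $Z$ be the point set of the second scheme. Then

$$|Y||Z|=m^2/k\ge m^{2-8(\log b)/b},\qquad\alpha(Z)\le2^{b+1}.$$

Letting $s\to\infty$ gives the first assertion.

For the second, take $s=\lceil b/\log b\rceil$ and let $b\to\infty$. Then $k\le2^{4b+4\log b}\le2^{5b}$. Since $\chi_f(G)\ge|Z|/\alpha(Z)$, we get $\alpha(G)\chi_f(G)\ge m^22^{-6b-1}$. Finally, $\log m\ge bs/2$ gives both $\log m\ge b^2/(2\log b)$ and $\log m\ge b$. So $b^2\le2\log m\,\log\log m$. □

Theorems 1, 3, 4 and 7 together prove (6), (7) and (8).

The mechanism of Theorem 3 can be seen in a small example. Take $C=\mathbb F_2^4$, $h=2$ and $S=\{0,\dots,5\}$, and fix a nonzero $d\in C^*$. For each $i$, label the five members of a spread of $C^*$ as $W_{ij}$ ($j\ne i$), in such a way that $d\in W_{i0}$ when $i\ne0$.

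For distinct nonzero $i,j,l$, equation (16) determines $\psi_{ij}^l\in W_{ij}$ and $\psi_{il}^j\in W_{il}$ uniquely. For fixed $i,j$, the spread property shows that the three functionals $\psi_{ij}^l$ are distinct and nonzero, so each is the sum of the other two. Take two of them as the components of $\varphi_{ij}$, using the same two values of $l$, in the same order, for $\varphi_{ji}$. Choose arbitrary bases for the maps involving the index $0$. Then (15) holds, and hence (17) holds for triangles with nonzero indices.

We obtain a strongly regular graph with parameters $(96,20,4,4)$. It has a clique of size 6, and the 40 vertices $(i,x)$ with $i\ne0$ and $d(x)=1$ contain no triangle. As $6\cdot40>2\cdot96$, it violates (4).

The value of $\eta(2)$ remains open. Alon [3] constructed graphs on $N$ vertices with independence number 2 and $\theta$ of order $N^{1/3}$, so the estimate for $\theta$ used in Theorem 1 is sharp for $r=2$. We do not know whether schemes reach the exponent $\frac13$.

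## REFERENCES

[1] R. Ahlswede, H.K. Aydinian and L.H. Khachatrian, "On perfect codes and related concepts", *Des. Codes Cryptogr.*, vol. 22, pp. 221-237, 2001.

[2] M.O. Albertson and K.L. Collins, "Homomorphisms of 3-chromatic graphs", *Discrete Math.*, vol. 54, pp. 127-132, 1985.

[3] N. Alon, "Explicit Ramsey graphs and orthonormal labelings", *Electron. J. Combin.*, vol. 1, R12, 1994.

[4] N. Alon and N. Kahale, "Approximating the independence number via the θ-function", *Math. Programming*, vol. 80, pp. 253-264, 1998.

[5] A. Atserias and A. Dawar, "Definable inapproximability: new challenges for Duplicator", arXiv:1806.11307.

[6] A. Bishnoi, F. Ihringer and V. Pepe, "A construction for clique-free pseudorandom graphs", *Combinatorica*, vol. 40, pp. 307-314, 2020.

[7] A.E. Brouwer and H. Van Maldeghem, *Strongly regular graphs*, Cambridge: Cambridge University Press, 2022.

[8] J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification", *Combinatorica*, vol. 12, pp. 389-410, 1992.

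[9] M.K. de Carli Silva, G. Coutinho, C. Godsil and D.E. Roberson, "Algebras, graphs and thetas", arXiv:1910.06260.

[10] P. Delsarte, *An algebraic approach to the association schemes of coding theory*, Philips Res. Reports Suppl. 10, 1973.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, "Interactive proofs and the hardness of approximating cliques", *J. ACM*, vol. 43, pp. 268-292, 1996.

[12] D.G. Fon-Der-Flaass, "New prolific constructions of strongly regular graphs", *Adv. Geom.*, vol. 2, pp. 301-306, 2002.

[13] G.R.W. Greaves, J.H. Koolen and J. Park, "Improving the Delsarte bound", arXiv:2012.09391.

[14] G.R.W. Greaves and L.H. Soicher, "On the clique number of a strongly regular graph", arXiv:1604.08299.

[15] S. Kopparty, "Cayley graphs", lecture notes, Rutgers University, 2011.

[16] W. Linz, "L-systems and the Lovász number", *Combinatorica*, vol. 45, 2025.

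[17] L. Lovász, "On the Shannon capacity of a graph", *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 1-7, 1979.

[18] O. Pikhurko and O. Verbitsky, "Edit distance and domination within Weisfeiler-Leman classes", arXiv:2612.11574.

[19] A. Schrijver, "A comparison of the Delsarte and Lovász bounds", *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 425-429, 1979; preprint ZW 118/78, Mathematisch Centrum, Amsterdam, 1978.

[20] M. Tulsiani, "CSP gaps and reductions in the Lasserre hierarchy", in *Proc. 41st ACM Symposium on Theory of Computing*, 2009, pp. 303-312.

[21] W.D. Wallis, "Construction of strongly regular graphs using affine designs", *Bull. Austral. Math. Soc.*, vol. 4, pp. 41-49, 1971.
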